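# Age of Information and Random Access Capacity under Limited Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $M$ sources that each generate updates with probability $\theta$ per slot and share a collision channel with binary or ternary feedback. It has been proposed that their minimum age of information is governed by the capacity of infinite-population random access. For unrestricted policies this fails, since the sources can settle into round robin. We show that it is exactly right when private memory is sublogarithmic.

Let identical sources know the entire feedback history and keep $b$ private bits each. If $M\theta\to\eta\in(0,\infty]$, $b\to\infty$ and $b=o(\log M)$, the minimum average age divided by $M$ converges to $1/\eta$ for $\eta\le C$ and to $\frac1{2C}+\frac{C}{2\eta^2}$ for $\eta>C$. Here $C$ is the infinite-population capacity when served stations may transmit again. Age-based thinning attains this limit. For $\eta=\infty$, the centralized value $1/2$ is approached if $2^b/M\to\infty$, but not if $2^b/M\to0$. Finally, with no memory restriction, the additive gap to centralized scheduling is bounded for $\eta<C$ and unbounded for $C<\eta<1$.

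## I. Introduction

A monitor that tracks many sensors needs recent samples from all of them. Age of information (AoI) measures how old its latest samples are [2]. When the sensors contend for one channel, a basic question is how small the age can be, and whether the answer is set by the channel's throughput capacity.

Chen, Gatsis, Hassani and Saeedi Bidokhti [1] proposed an answer. Their sources discard packets of small *age-gain* and pass the rest to a random access algorithm. For frequent arrivals they obtain the normalized age $e/2$ with slotted ALOHA, and $1/(2\rho)$ with an algorithm of throughput $\rho$. They also state a lower bound of $0.88$, based on the capacity bound $0.568$ of Tsybakov and Likhanov [3]. This suggests that thinning followed by a capacity-achieving algorithm is optimal.

The bound in [3], however, concerns an infinite population. A finite population can use round robin, whose normalized age tends to $1/2$ [4], and identical sources can find such a schedule through the channel [5], [6]. The bound $0.88$ therefore does not hold for all decentralized policies. Nor does a memory restriction directly bound the throughput, since one slot of memory already permits throughput close to one [5]. Other work analyzes particular schemes, including age and age-gain thresholds [7], [8] and tree algorithms [9], or gives bounds without feedback [10]. To our knowledge, the proposed relation between age and capacity has not been established for any general class of policies with feedback.

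Our contributions are the following, with $M\theta\to\eta\in(0,\infty]$ throughout.

- We determine the minimum normalized age of identical sources with $b=o(\log M)$ private bits, $b\to\infty$, for every $\eta$. The answer is a closed-form function of the capacity $C$.
- For $\theta\to0$, the same answer holds if a source may consult its identity and its whole history at every arrival, provided it carries only $o(\log\frac1\theta)$ bits between arrivals. This class contains the stationary thinning policy of [1].
- For $\eta=\infty$, we locate the memory at which centralized performance becomes attainable. It is $\log_2M$ bits in the first class and $\log_2\frac1\theta$ bits in the second.
- In [1] it is asked whether a constant additive gap to the optimum is achievable at small arrival rates. For unrestricted decentralized policies, we show that it is achievable for $\eta<C$ and not for $C<\eta<1$.

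The main difficulty is the converse. Over an infinite horizon, the feedback can reveal exactly how many sources are in each state, so the population need not be Poisson. We use a symmetric version of Molle's genie [11], which names two participants in each collision. We then show that on some time scale almost all useful successes come from sources that still look Poisson.

Section II gives the model, Section III the lower bounds, and Section IV the matching policies. Section V concludes. Most proofs are in the appendices.

## II. System Model and Notation

In slot $k=1,2,\ldots$, source $i$ generates a packet if $A_i(k)=1$. The $A_i(k)$ are independent Bernoulli($\theta$) variables. The source keeps its newest packet, whose age is $w_i(k)$. Each source starts with a packet of time $0$ that has already been delivered.

A source is *served* in a slot if it is the only transmitter. The receiver's age is $h_i(k+1)=w_i(k)+1$ if $i$ is served in slot $k$, and $h_i(k+1)=h_i(k)+1$ otherwise. Except in Proposition 2, a source may repeat a delivered packet.

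If $r$ sources transmit in slot $k$, everyone observes $c(k)=1_{\{r\ge2\}}$ (binary feedback, as in [1]) or $c(k)=\min(r,2)$ (ternary feedback). Fix either model. The public history is $H_k=(c(1),\ldots,c(k-1))$. Under a decentralized policy, a source acts on its identity, $H_k$, and its own arrivals and coins so far. Policies may depend on $M$ and $\theta$. The normalized average AoI is
$$J^\pi(M)=\limsup_{K\to\infty}\frac1{M^2K}\sum_{i=1}^M\sum_{k=1}^K\mathbb E[h_i(k)].$$

### A. Policies with Limited Memory

**Definition 1.** In a $b$-bit policy, the state $x_i(k)$ consists of a $b$-bit register and the decision whether to transmit in slot $k$. All sources start in the same state.

- The policy is *anonymous* if $x_i(k)$ is drawn, with private coins, from a common kernel $Q(\cdot\mid x_i(k-1),A_i(k),H_k)$. We then put $N=M$.
- The policy is *tagged* if this is required only when $A_i(k)=0$. At an arrival, $x_i(k)$ may be any randomized function of $i$, $H_k$ and the entire past of source $i$. We then put $N=1/\theta$.

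For either class, $J_b^*(M)$ is the infimum of $J^\pi(M)$.

Clocks, backlog estimates and all other functions of $H_k$ are free. The stationary thinning policy of [1] is tagged with $b=1$: the age-gain $h_i-w_i$ changes only at arrivals and deliveries, so one bit records whether it has reached the threshold. The adaptive policy of [1] compares the exact age-gain with a moving threshold and is not covered by our small-memory results.

### B. Random Access Capacity

An $n$-slot *behavior* maps each feedback string of length less than $n$ to a decision to transmit or not. A finite collection of stations with given behaviors determines a run of $n$ slots.

**Definition 2.** A *Poisson system* has an independent Poisson number of stations of each behavior, with arbitrary finite means, and a fixed finite list of *auxiliary* stations. Let $V(n)$ be the supremum, over these systems, of the expected number of distinct non-auxiliary stations served. Put
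$$C=\sup_n V(n)/n.$$
Define $C^\circ\le C$ in the same way, with no auxiliary stations and with every station silent once served.

Two auxiliary stations always suffice, because only their number of transmissions, capped at two, matters.

**Proposition 1.** Let packets arrive as a Poisson process, each at a new station. The supremum of the rates that can be served with bounded mean delay is $C$ if served stations may transmit again, and $C^\circ$ if they may not.

*Proof.* See Appendix F. ∎

The numerical values are unknown. Splitting algorithms give $C^\circ\ge0.487$ with ternary feedback [12] and $C^\circ\ge0.44$ with binary feedback [13]. By [3], $C^\circ\le0.568$. Theorems 1 and 2 below imply $C\le0.674$, which is essentially Molle's bound [11].

### C. Notation

We write $S=2^{b+1}$ for the number of states, $(s)^+=\max(s,0)$, and
$$F(\eta,\rho)=\frac1\eta+\frac1{2\rho}\left(\Big(1-\frac\rho\eta\Big)^+\right)^2 .$$
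Limits are taken as $M\to\infty$ with
$$M\theta\to\eta\in(0,\infty],\qquad N\to\infty. \tag{1}$$
Thus $N=O(M)$. The tagged class requires $\theta\to0$, while the anonymous class also allows fixed $\theta$, including $\theta=1$.

## III. Lower Bound

Repeated successes of one source within a short time do little for the age. We therefore count the number $D(I)$ of *distinct* sources served in an interval $I$. The first lemma is a Lagrangian bound of the kind used for index policies [14].

**Lemma 1.** Fix $M$, $\theta$ and a policy $\pi$. Suppose that for every $K$ the slots $1,\ldots,K$ can be split into deterministic intervals $I$ of length at most $L$ with $\sum_I\mathbb E[D(I)]\le\rho K+o(K)$. Then
$$J^\pi(M)\ge F(M\theta,\rho)-L/M.$$

*Proof.* See Appendix A. ∎

**Theorem 1.** Under (1), the following hold for both classes.

(a) If $b=o(\log N)$, then $\liminf J_b^*(M)\ge F(\eta,C)$.

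(b) If $2^b=o(N)$, then $\liminf J_b^*(M)\ge F(\eta,0.674)$.

*Proof.* See Appendix C. The idea for (a) is to divide time into long blocks, and each block into short windows. A genie reveals all states at the start of a block and names at most two transmitters per slot. Nearly all unnamed sources remain in large classes of independent, almost identical sources, and these are served at rate at most $C+o(1)$. The remaining advantage comes from naming a source in one window and serving it in a later window of the same block. A waiting time can matter in this way on only a few scales, so on some scale the advantage is small. ∎

For bounded memory, and sources that send only undelivered packets, we also recover the numerical bound stated in [1].

**Proposition 2.** Fix $b$, and let $\theta\to0$ and $M\theta\to\eta\in(0,\infty]$. Tagged $b$-bit policies that never repeat a delivered packet satisfy
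$$\liminf J^\pi(M)\ge F(\eta,0.568)\ge0.88.$$

*Proof.* See Appendix G. ∎

## IV. Decentralized Age-Based Policies

Identical sources can acquire names by the following *trial*. Each of the $r\ge2$ unnamed sources takes label 1 or label 2 with probability $1/r$ each. Label 1 transmits in the first slot, label 2 in the second, and both in the third. The pattern (no collision, no collision, collision) occurs exactly when each label has one holder. Repeated trials name two sources in a geometric time. Such a start-up phase does not affect $J^\pi$.

### A. Age-Based Thinning with Few Bits

We need a way to serve a batch at a rate close to $C$. It splits the batch into small random groups, as in batch resolution algorithms [15].

**Lemma 2.** Let $0<\rho<C$ and $\varepsilon>0$. For all large $\Lambda$ there is a procedure with two auxiliary stations and at most $\Lambda/\rho-2$ slots, in which the contenders draw independent behaviors from one law, such that:

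- with a Poisson($\Lambda$) number of contenders, at most $\varepsilon\Lambda$ remain unserved on average;
- a lone contender is always served.

*Proof.* See Appendix D. ∎

**Algorithm 1 (finite-state thinning, for $\eta<\infty$).** Choose $\rho<\min(C,\eta)$, $\varepsilon\in(0,1)$, an integer $R$, and a frame length $n$ such that Lemma 2 applies with $\Lambda=\rho n$. Put $\tau=1/\rho-1/\eta$.

1. Name two sources. They act as the auxiliary stations, and each gets one reserved slot per frame.
2. Every other source keeps a counter in $\{0,\ldots,R\}$. A positive counter decreases by one at the end of a frame with probability $Rn/(\tau M)$.
3. If the counter is zero during a frame and the source has an arrival in that frame, it *selects* the frame. At the end of the frame it sets the counter to $R$.
4. A source that selected a frame contends in the next one, using Lemma 2 and sending its newest packet.

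The counter is a randomized timer in the spirit of [16]. Its mean duration $\tau M$ approximates the age-gain threshold $M/\rho-1/\theta$ proposed in [1]. The number of states does not depend on $M$.

**Theorem 2.** Under (1), if $b\to\infty$ and $b=o(\log N)$, then for both classes
$$\lim_{M\to\infty}J_b^*(M)=F(\eta,C)=\begin{cases}\dfrac1\eta,&\eta\le C,\\[2mm] \dfrac1{2C}+\dfrac{C}{2\eta^2},&\eta>C.\end{cases}$$

*Proof.* Theorem 1(a) gives the lower bound. Appendix E analyzes Algorithm 1. ∎

**Remark 1.** In Algorithm 1, the selection of packets ignores the channel outcomes, and the contention procedure ignores the ages. Within these classes, nothing is lost asymptotically by designing the two separately. For $\eta=\infty$, the optimum $1/(2C)$ is at most $1.14$ with binary feedback and $1.03$ with ternary feedback, compared with $e/2\approx1.36$.

### B. The Memory Needed for Scheduling

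**Theorem 3.** Assume (1) with $\eta=\infty$. For both classes, $J_b^*(M)\to\frac12$ if $2^b/N\to\infty$, and $\liminf J_b^*(M)\ge0.74$ if $2^b/N\to0$.

*Proof.* The second claim follows from Theorem 1(b). Lemma 1 with $\rho=L=1$ gives the limiting lower bound $1/2$ for every policy.

Anonymous sources with $M+3$ register values can all acquire names by trials; a single leftover source takes the last name. Round robin then has average age $1/\theta+(M-1)/2$.

For tagged policies, let source $i$ own the slots congruent to $i$ modulo $M$, and put $\ell=\min(M,2^b-1)$. At an arrival, the source stores the distance to its next slot if that distance is less than $\ell$. It counts down and transmits at zero. Owned slots are missed independently with probability $q=(1-\theta)^\ell\to0$. The average age is at most $1/\theta+(M-1)/2+Mq/(1-q)$. ∎

### C. The Additive Gap for Unrestricted Policies

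Every policy, centralized or not, has average age at least $1/\theta$. Let
$$G(M)=\inf_\pi MJ^\pi(M)-1/\theta,$$
where the infimum is over all decentralized policies, with identities and unlimited memory.

**Theorem 4.** Let $M\theta\to\eta\in(0,\infty)$. If $\eta<C$, then $G(M)=O(1)$. If $\eta>C$, then $G(M)=\Omega(\log M)$. For a central scheduler that sees all arrivals, the corresponding quantity is $O(1)$ whenever $\eta<1$.

*Proof.* See Appendix F. ∎

## V. Conclusion and Future Research

With sublogarithmic private memory, the minimum normalized age is $F(\eta,C)$, and thinning followed by collision resolution attains it. The same capacity is the threshold for a bounded additive gap when memory is unrestricted.

When $b=\beta\log_2N$ with $0<\beta<1$, we only place the optimum between $F(\eta,0.674)$ and $F(\eta,C)$. We have also not determined the additive gap at $\eta=C$, its true order just above $C$, or whether $C=C^\circ$.

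## Appendix A: Proof of Lemma 1

Consider a fictitious receiver. In the last slot of each interval, it obtains the newest packet of every source served in that interval. Let $g_i(k)$ be its age at the end of slot $k$. Thus $g_i(k)=w_i(k)$ after an update, and $g_i(k)=g_i(k-1)+1$ otherwise. It lags the real receiver by at most $L$ slots, so for $k+L\le K$,
$$g_i(k+L)+1\le h_i(k+1)+L.$$

Put $\delta_i=g_i-w_i$. For $T\ge0$, define
$$\Phi_i=\sum_{r=1}^{g_i}(T-r)^++\frac{\min(\delta_i,T)}\theta,\qquad 0\le\Phi_i\le B:=\frac{T^2}2+\frac T\theta .$$
In the next slot, before any update, $g_i$ grows by one. With probability $\theta$, independently of the past, $\delta_i$ jumps to $g_i+1$; otherwise it is unchanged. The expected increase of $\Phi_i$ is
$$(T-g_i-1)^++\min(g_i+1,T)-\min(\delta_i,T)\ge T-\delta_i .$$
An update lowers $\Phi_i$ by at most $B$. Summing over slots and sources,
$$\sum_i\sum_{k=0}^{K-1}\mathbb E[\delta_i(k)]\ge MKT-B\rho K-o(K).$$
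Since $\mathbb E[w_i(k)]+1\to1/\theta$, we obtain
$$MJ^\pi(M)\ge1/\theta+T-\rho B/M-L.$$
For $T=(M/\rho-1/\theta)^+$ we have $T-\rho B/M=\rho T^2/(2M)$, which gives the claim. ∎

## Appendix B: A Poisson Approximation

Give every station an independent uniform *mark* in $(0,1)$ in every slot. Let $u_k$ be the second smallest mark among the transmitters of slot $k$, with $u_k=1$ if there are fewer than two. A station is *exposed* in slot $k$ if it transmits with a mark at most $u_k$. At most two stations are exposed per slot, and a served station is exposed.

By induction over slots, the feedback, the values $u_k$ and the served stations are unchanged if we do either of the following:

- delete stations that are never exposed;
- add stations that, along the given run, never transmit with a mark below $u_k$.

**Lemma 3.** Consider $n$ slots, a fixed auxiliary list, and finitely many further stations with independent behaviors. Suppose the latter form at most $S$ classes, each with at least $m$ members. Suppose also that the law of each member of class $x$ is at least $(1-\kappa)\mu_x$, where $\mu_x$ is a probability law and $0<\kappa\le\frac12$.

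Then the system can be coupled with a Poisson system, having the same auxiliary list and no new behaviors, so that the numbers of non-auxiliary stations served differ with probability at most
$$\xi=14nS/\sqrt m+8n\kappa .$$
In particular, the expected number served is at most $(C+\xi)n$.

*Proof.* Write the law of station $i$ in class $x$ as $(1-\kappa)\mu_x+\kappa\nu_i$. Call the station *regular* or *special* according to the component it draws.

**Step 1: Regular stations.** Their number $Y$ in class $x$ is binomial with mean $r\ge m/2$. Replace $Y$ by an independent Poisson($r$) variable $Y'$, taking the stations from the same i.i.d. sequence. Given all counts, the $\max(Y,Y')$ stations of the larger population are exchangeable. Each is therefore exposed with probability at most $2n/\max(Y,Y')$. The run changes only if a surplus station is exposed, which has probability at most
$$2n\,\mathbb E\frac{|Y-Y'|}{\max(Y,Y',1)}\le2n\Big(\Pr(Y'<r/2)+\frac2r\mathbb E|Y-Y'|\Big)\le2n\frac{2+2\sqrt2}{\sqrt r}\le\frac{14n}{\sqrt m}.$$
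Do this for each class in turn.

**Step 2: Special stations.** Put $\kappa'=-\ln(1-\kappa)\le2\kappa$. Let $i$ be special exactly when a unit-rate Poisson process on $[0,\kappa']$ has a point. For each point after the first, add an independent station of law $\nu_i$. The result is a Poisson system.

Given the system of Step 1, a special station has at most $\kappa'$ extra copies on average. Let $q_i$ be the probability, given that system's run, that a fresh copy ever transmits with a mark below $u_k$. The copies change the run with probability at most
$$\kappa'\,\mathbb E\sum_{i\text{ special}}q_i.$$
Exposed stations contribute at most $2n$ to the sum. If $i$ is not exposed, then $q_i=q_i^-$, the same quantity for the run without $i$. Given the other stations and that $i$ is special, $q_i^-$ is exactly the probability that $i$ is exposed. Hence $\mathbb E\sum_{i\text{ special}}q_i^-\le2n$. The probability of a change is at most $4n\kappa'\le8n\kappa$. ∎

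## Appendix C: Proof of Theorem 1

Fix a policy. Assign marks to the sources once, for all slots. The exposures then do not depend on how we divide time.

### Part 1: A genie for one block

Fix integers $L,m$ and $\sigma\in(0,\frac14]$ with $L\le\sigma^2N$. Consider the block $t+1,\ldots,t+L$, and condition on everything up to slot $t$. The sources have independent behaviors for this block, with laws $P_i$ determined by their future arrivals and coins.

Class $x$ consists of the sources with $x_i(t)=x$. There is a law $P_x$ such that
$$P_i\ge(1-\sigma^2)P_x\quad\text{for all }i\text{ in class }x. \tag{2}$$
For anonymous policies, all members have the same law. For tagged policies, take the law with no arrivals, and note that an arrival in the block has probability at most $\theta L\le\sigma^2$.

After each slot, the genie announces the feedback and the exposed sources with their marks. For a behavior $\beta$, let $\beta_l\in\{0,1\}$ be its decision in slot $l$ along the actual feedback. Define
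$$Z_k(\beta)=\prod_{t<l<k}(1-u_l\beta_l),\qquad W_i(k)=\int Z_k\,dP_i,\qquad W_x(k)=\int Z_k\,dP_x .$$

All sources begin the block *unknown*. A source becomes *known* when it is exposed or when its class is *retired*, and the genie then reveals its entire behavior. A class is retired just before the first slot $k$ at which it has fewer than $m$ unknown members or $W_x(k)<\sigma$. Let $\mathcal G_k$ be the information before slot $k$, including these retirements.

**Claim 1.** Given $\mathcal G_k$, the unknown sources satisfy the hypotheses of Lemma 3 with $\kappa=\sigma$, and the known sources form a fixed auxiliary list.

Given the behaviors and marks of the sources exposed in slot $l$, the announcement says only that each other source did not transmit with a mark below $u_l$. This is a separate condition on each source, with likelihood $1-u_l\beta_l$. Retirements are determined by information already revealed. By induction, the unknown sources are independent with laws $Z_kP_i/W_i(k)$.

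Put $\mu_x=Z_kP_x/W_x(k)$. By (2), the conditional law of $i$ is a mixture of $\mu_x$ and another law. In a class that is not retired, the other law has weight at most
$$\frac{\sigma^2}{(1-\sigma^2)\sigma+\sigma^2}\le\sigma .$$
Such a class also has at least $m$ unknown members. This proves the claim.

**Claim 2.** The expected number of sources made known by retirement is at most $Sm+8\sigma L$.

Retirements for small size account for at most $Sm$ sources. For the others, consider
$$Y_i(k)=1_{\{i\text{ not exposed in the block before slot }k\}}/W_i(k),$$
stopped when $i$ becomes known or the block ends. Suppose $i$ is unknown and transmits with probability $p$ given $\mathcal G_k$. Condition also on the other sources' decisions and marks in slot $k$. Let $u$ be the second smallest mark among those that transmit, or $1$ if fewer than two do. Source $i$ stays unexposed with probability $1-pu$, and then $W_i(k+1)=(1-pu)W_i(k)$. So $Y_i$ is a nonnegative supermartingale starting at $1$.

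Let $E_i$ be the event that $i$ is made known by a retirement with $W_x<\sigma$. On this event $W_i\le W_x+\sigma^2\le2\sigma$. Also, $Y_i\ge1$ whenever $i$ is unexposed. Optional stopping gives
$$\Big(\frac1{2\sigma}-1\Big)\Pr(E_i)\le\Pr(i\text{ is exposed in the block}).$$
There are at most $2L$ exposures, so $\sum_i\Pr(E_i)\le8\sigma L$.

### Part 2: Choice of scale, and proof of (a)

Fix an integer $R$. Put $n_1=\max(S,\lceil\ln N\rceil)$ and $n_{j+1}=n_j^8$. Since $b=o(\log N)$, we have $n_R^{12}\le N$ for large $M$. At scale $j\le R$, use
$$n=n_j,\qquad L=n^8,\qquad m=n^6,\qquad\sigma=n^{-2}.$$
These values satisfy the conditions of Part 1. For an offset $s\in\{0,\ldots,L-1\}$, start a block after every slot congruent to $s$ modulo $L$. Divide each block into windows of $n$ slots.

Fix the horizon $K$. A *link* is a pair of consecutive exposures of one source within the horizon. There are at most $2K$ links. A link is *cut* if its ends lie in the same block but in different windows. For a link of length $d$, the fraction of offsets at scale $j$ that cut it is at most $\min(1,d/n_j)1_{\{d<n_{j+1}\}}$. Moreover,
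$$\sum_{j=1}^R\min(1,d/n_j)\,1_{\{d<n_{j+1}\}}\le3 .$$
Indeed, at most one $j$ has $n_j\le d<n_{j+1}$, and the terms with $n_j>d$ sum to at most $2$. Hence some deterministic scale and offset cut at most $6K/R$ links in expectation. Fix them.

Consider a source served in a complete block, and the first window of that block in which it is served. At the start of this window, one of three cases holds.

1. The source is unknown. By Claim 1 and Lemma 3, the expected number of such sources per window is at most $(C+22/n)n$.
2. The source was made known by retirement. By Claim 2, the expected number per block is at most $9L/n$.
3. The source was exposed in an earlier window of the block. It then has a cut link in this block.

Allowing for two incomplete blocks,
$$\sum_{\text{blocks }I}\mathbb E[D(I)]\le\Big(C+\frac{31}{n_1}+\frac6R\Big)K+2N^{2/3}.$$
All blocks have length at most $N^{2/3}=o(M)$. Apply Lemma 1, let $M\to\infty$, and then let $R\to\infty$.

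### Part 3: Proof of (b)

We combine Part 1 with Molle's accounting [11]. Fix a small $\sigma$, and then $m$ with $\Pr(\mathrm{Bin}(m,\sigma)\le1)\le\sigma$. Take $L=\lfloor\sigma^2N\rfloor$, so that $Sm/L\to0$.

Call a source *pending* if it is known and has not been served in the block. Let $X_k$ be the indicator that slot $k$ serves a source for the first time in the block, plus $0.326$ times the change in the number of pending sources. Changes due to retirement are not counted. We show that
$$\mathbb E[X_k\mid\mathcal G_k]\le0.674+3\sigma. \tag{3}$$

Whether a known source transmits is determined by $\mathcal G_k$. If one does, a success gives $X_k\le0.674$ and a collision gives $X_k\le0.652$.

Otherwise $X_k=1_{\{Y=1\}}+0.652\cdot1_{\{Y\ge2\}}$, where the number $Y$ of transmitters is a sum of independent Bernoulli($p_i$) variables. By Claim 1, each $p_i$ is within $\sigma$ of a value that depends only on its class. There are two cases.

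- Some $p_i$ exceeds $3\sigma$. Then at least $m$ of them exceed $\sigma$, and the expectation is at most $0.652+\sigma$.
- All $p_i$ are at most $3\sigma$. A sum of independent Bernoulli variables is within total variation distance $\max_ip_i$ of the Poisson law with the same mean $g$ [17]. Under that law the expectation is
$$0.652+e^{-g}(0.348g-0.652)\le0.652+0.348e^{-1/0.348}<0.674.$$

This proves (3). Now $D(I)$ is at most $\sum_kX_k$ plus the number of retired sources. By Claim 2,
$$\mathbb E[D(I)]\le(0.674+11\sigma)L+Sm.$$
Apply Lemma 1, noting that $L/M=O(\sigma^2)$. Let $M\to\infty$ and then $\sigma\to0$. ∎

## Appendix D: Proof of Lemma 2

Choose an $n_0$-slot Poisson system with two auxiliary stations and mean population $\Lambda_0$ that serves $v>\rho n_0$ stations on average. Put $q=v/\Lambda_0$. We have $q<1$, because two stations with the same behavior are never served. Choose $R$ with $(1-q)^R<\varepsilon$.

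In the first slot all contenders transmit, so a lone contender is served. In round $j=0,\ldots,R-1$, each unserved contender picks one of
$$B_j=\lceil(1-q)^j\Lambda/\Lambda_0\rceil$$
groups uniformly. It draws a fresh behavior with probability proportional to its mean in the chosen system. The groups then run that system one after another. A contender can tell that it was served, since it transmitted without a collision.

Let $\Lambda\to\infty$. Suppose that $(1+o(1))(1-q)^j\Lambda$ contenders enter round $j$, in probability; this holds for $j=0$. Given such a number, the sizes of any two groups converge to independent Poisson($\Lambda_0$) variables. Each group serves at most $n_0$ contenders. By Chebyshev's inequality, the round serves $(1+o(1))vB_j$ contenders in probability. The supposition therefore holds for $j+1$.

By uniform integrability, the expected number left after $R$ rounds is $((1-q)^R+o(1))\Lambda$. The number of slots is at most $1+Rn_0+n_0\Lambda/v$, which is below $\Lambda/\rho-2$ for large $\Lambda$. ∎

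## Appendix E: Proof of Theorem 2

If $\eta=\infty$, let Step 3 of Algorithm 1 notice each arrival with probability $\eta'/(M\theta)$, and let $\eta'\to\infty$ at the end. It thus suffices to treat $\eta<\infty$.

### Part 1: Selections

The counters are independent, finite, irreducible and aperiodic Markov chains. We may compute long-run averages in steady state. Put $p=1-(1-\theta)^n\sim\eta n/M$.

The gaps $I$ between the selected frames of a source are i.i.d. Each is a sum of $R$ geometric variables of mean $\tau M/(Rn)$ and one of mean $1/p$, all independent. Hence
$$\frac nM\mathbb E[I]\to\frac1\rho,\qquad\frac{n^2}{M^2}\mathrm{Var}(I)\to\frac{\tau^2}R+\frac1{\eta^2}. \tag{4}$$

### Part 2: Failures

Condition on the selections of source $i$. Let $\beta_j$ be the supremum, over any $j$ of its contention frames, of the probability that it fails in all of them.

Each other source selects a given frame with probability $1/\mathbb E[I]\sim\rho n/M$, and two given frames with probability at most $p^2$. The numbers of competitors in the $j$ frames therefore converge to independent Poisson($\rho n$) variables, uniformly in the choice of frames. By Lemma 2 and size-biasing of the Poisson law, a contender facing Poisson($\rho n$) competitors fails with probability at most $\varepsilon$. Behaviors are drawn afresh in each frame, so $\limsup_M\beta_j\le\varepsilon^j$.

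Given the past, no other source selects a frame with probability at least $(1-p)^M\ge p_0>0$, uniformly for large $M$. A lone contender succeeds, so $\beta_j\le(1-p_0)^j$. Dominated convergence gives
$$\limsup_M\sum_{j\ge1}\beta_j\le\frac\varepsilon{1-\varepsilon}. \tag{5}$$

### Part 3: Age

Let $f_1>f_2>\cdots$ be the frames up to $f-2$ that source $i$ selected. Throughout frame $f$,
$$\frac{h_i}n\le3+(f-2-f_1)+\sum_{j\ge1}(f_j-f_{j+1})\,1_{\{\text{the attempts for }f_1,\ldots,f_j\text{ fail}\}}.$$
In steady state, $\mathbb E[f-2-f_1]\le\mathbb E[I^2]/(2\mathbb E[I])$, and each $f_j-f_{j+1}$ is distributed as $I$. The two auxiliary sources contribute $O(1/M)$ to $J^\pi$. By (4) and (5),
$$\limsup J^\pi(M)\le\frac1{2\rho}+\frac\rho{2\eta^2}+\frac{\rho\tau^2}{2R}+\frac\varepsilon{\rho(1-\varepsilon)}.$$
The policy is anonymous and uses a fixed number of bits, so it eventually belongs to both classes. Let $R\to\infty$, $\varepsilon\to0$ and $\rho\uparrow\min(C,\eta)$. ∎

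## Appendix F: Proofs of Theorem 4 and Proposition 1

Put $\bar\delta_i(k)=h_i(k+1)-1-w_i(k)\ge0$. Then $MJ^\pi-1/\theta$ is the long-run average of $\mathbb E[\bar\delta_i(k)]$ over slots and sources.

### Part 1: Below capacity

Choose $\eta<\rho<C$ and $\varepsilon>0$ with $\eta(1/\rho+4\varepsilon)<1$. Divide time into windows of a large fixed length $\Delta$. Sources 1 and 2 are auxiliary. The other sources with an arrival in a window form that window's batch. Batches are processed in order, each after its window ends:

1. Run Lemma 2 with $\Lambda=\eta\Delta$.
2. Give each auxiliary source one slot.
3. Serve the remaining contenders by the binary tree algorithm [18]. They all transmit; after a collision they split by fair coins, and the two parts are handled recursively.

With $r\ge1$ contenders, the tree has $r-1$ splits into two nonempty parts. Each collision produces one with probability at least $1/2$. Its duration is thus dominated by one plus twice a sum of $r$ independent geometric variables of mean $2$.

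Batch sizes are binomial and converge to Poisson($\Lambda$). The processing times $X$ are therefore i.i.d., have a uniformly bounded exponential moment, and satisfy
$$\limsup_M\mathbb E[X]\le\Lambda/\rho+4\varepsilon\Lambda+1<\Delta.$$
Hence some $s>0$ has $\mathbb E[e^{s(X-\Delta)}]\le1$ for all large $M$. Under this condition, Kingman's inequality [19] bounds the probability that a batch waits more than $y$ slots by $e^{-sy}$.

For a packet generated in a given slot, let $U$ be the time since the previous arrival at its source, and let $U'$ be the time until its batch is finished. We have $\mathbb E[U^2]\le2/\theta^2$. Conditioning on this arrival adds at most one contender to the batch and does not affect the batch's wait, so $\mathbb E[U'^2]=O(1)$.

The quantity $\bar\delta_i(k)$ is at most the sum of $U$ over the packets of $i$ generated so far whose batches are unfinished. Its average is thus at most $\theta\sup\mathbb E[UU']$, which is $O(1)$ by Cauchy–Schwarz.

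A central scheduler can process a batch with one slot per member. The same argument then applies for every $\eta<1$.

### Part 2: Above capacity

Use windows of $n=\lfloor\frac12\ln M\rfloor$ slots. Condition on the past of a window and on all coins in it. Call a source *active* if it has an arrival in the window. Sources are active independently with probability $\kappa\le n\theta$, and an inactive source has a fixed default behavior.

For each feedback string of length less than $n$, choose two sources whose defaults transmit after that string, or all of them if there are fewer than two. At most $3^n$ sources are chosen. With probability at least $1-3^n\kappa$, none is active.

On that event, silencing all other inactive sources changes neither the feedback nor the active sources served. Apply Lemma 3 with the chosen sources as auxiliary stations and with one class, whose law $\mu_x$ is permanent silence. Since $n3^n\kappa\to0$, at most $Cn+o(1)$ active sources are served on average.

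Choose $\varepsilon>0$ with $(1-\varepsilon)e^{-\varepsilon}\eta>C$. Consider sources with no arrival in the $\lceil\varepsilon/\theta\rceil$ slots before the window and an arrival in its first $\lfloor(1-\varepsilon)n\rfloor$ slots. Their expected number is $(1+o(1))(1-\varepsilon)e^{-\varepsilon}\eta n$. On average, $\Omega(n)$ of them are not served in the window. Each of these has $\bar\delta_i\ge\varepsilon/\theta$ for at least $\varepsilon n$ slots. Dividing by $Mn$ gives $G(M)=\Omega(n)$. ∎

### Part 3: Proposition 1

An algorithm with bounded mean delay at rate $\rho$ serves $(\rho-o(1))n$ stations on average in its first $n$ slots. Arrival times and coins determine behaviors, so these slots form a Poisson system. Hence $\rho\le C$, and $\rho\le C^\circ$ if served stations fall silent.

Conversely, the queue of Part 1, with Poisson batches, has bounded mean delay at every rate below $C$. Its auxiliary stations are recruited by the trial of Section IV, with two fresh arrival intervals as the labels. The tree algorithm clears the start-up backlog. For $C^\circ$, begin Appendix D with a system that has no auxiliary stations and whose served stations fall silent. The construction preserves both properties. ∎

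## Appendix G: Proof of Proposition 2

We may assume ternary feedback, since it determines binary feedback. Fix a large $n_1$, and put $n_{j+1}=n_j^{30}$ for $j\le S$. The $S+1$ intervals $[n_j^{1/10},n_j^3)$ are disjoint.

At any time, condition on the past and form classes by state. Some $n=n_j$ has no class size in its interval. Consider the next $n$ slots.

Modify every behavior to be silent after its first success. Since delivered packets are not repeated, this changes the run only if a served source has a later arrival in the window. That has probability at most $n^2\theta$.

Reveal the behaviors of the $q\le Sn^{1/10}$ sources in small classes, and treat them as auxiliary. Lemma 3, with $m=n^3$ and $\kappa=n\theta$, replaces the others by Poisson stations that are silent once served. The error probability is at most $14S/\sqrt n+8n^2\theta$.

We now replace the auxiliary stations by Poisson stations. Put $\alpha=n^{-1/5}$ and prepend $\lceil n^{3/5}\rceil$ two-slot tests. Each test uses two fresh Poisson($\alpha$) populations. Both transmit, and after a collision the first transmits again. A collision followed by a success has probability at least $\alpha^2/4$. Given this pattern, the second population consists of exactly one unserved station with probability at least $1-\alpha$.

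The expected number of such patterns is at least $n^{1/5}/4$, and $q\alpha\le Sn^{-1/10}$. With probability tending to one as $n_1\to\infty$, there are therefore at least $q$ patterns and the first $q$ all leave single stations. Let these stations play the auxiliary behaviors.

The resulting system has $n+o(n)$ slots and is admissible in the definition of $C^\circ$. The auxiliary sources themselves account for at most $q$ successes. Hence, for any $\varepsilon>0$, taking $n_1$ large and then $M$ large bounds the conditional expected number of successes in the original window by $(C^\circ+\varepsilon)n$.

Concatenating windows bounds the expected number of successes in $K$ slots by $(C^\circ+\varepsilon)(K+n_{S+1})$. Lemma 1 with $L=1$, together with $C^\circ\le0.568$ from Proposition 1 and [3], completes the proof. ∎
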